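\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\lidarp}{\textsc{liDARP}}
\newcommand{\minturn}{\textsc{MinTurn}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\FPT}{\textsf{FPT}}
\newcommand{\ts}{t_{\mathrm{s}}}
\newcommand{\tturn}{t_{\mathrm{turn}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Line-Based Dial-a-Ride Problem with Time Windows Is NP-Hard for Two Stops and One Seat}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Line-Based Dial-a-Ride with Two Stops and One Seat}
\institute{}
\maketitle

\begin{abstract}
In the \emph{line-based Dial-a-Ride Problem} (\lidarp), $k$ vehicles of capacity~$c$ serve as many requests as possible along a sequence of $h$ stops. The \minturn\ problem asks how many turns per vehicle an optimal solution needs. For fixed $k$, $c$, and~$h$, Lauerbach, Reiter, and Schmidt solve both problems in time $O^*(2^{O(t\log t)})$, where $t$ is the time horizon. They ask whether their parameterized algorithms can be improved.

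We show that, with time windows, both problems are strongly \NP-hard for a single one-seat vehicle that shuttles between two stops at distance~$1$. The same holds for all fixed $k$ and~$c$. Yet on two stops without service times, one can decide in polynomial time whether all requests can be served.

For two stops and fixed $k$ and~$c$, we improve the runtime to $O^*(2^{O(\sqrt t\log t)})$. Assuming the Satisfiability Hypothesis, we rule out $O^*(2^{t^{1/2-\eps}})$ in this case and $O^*(2^{t^{1-\eps}})$ for three stops and one vehicle, for every $\eps>0$.
\end{abstract}

\section{Introduction}
Line-based ridepooling operates on-demand vehicles on the stops of a bus line. Planning such a service leads to the \emph{line-based Dial-a-Ride Problem} (\lidarp)~\cite{RSS}. Lauerbach, Reiter, and Schmidt~\cite{LRS} studied its complexity, together with that of the related \minturn\ problem. They proved that time windows make both problems \NP-hard, using lines with many stops. They also gave an \FPT-algorithm whose parameters are the number of vehicles, their capacity, the number of stops, and the time horizon. In practice the first three are small, while the horizon is a whole day of operation. We therefore ask how far the dependence on the horizon can be reduced.

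The answer depends on the simplest line there is: a shuttle between two stops, such as a ferry. Here, there is no route to choose and all requests have the same length. The operator only decides when to depart and whom to take. We show that this is already \NP-hard. Under a standard hypothesis, it is nevertheless much easier than the problem on three stops, where the algorithm of~\cite{LRS} turns out to be essentially optimal.

Section~\ref{sec:def} recalls the definitions, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:contrib} lists our results. We treat a polynomial case in Section~\ref{sec:poly}, prove the lower bounds in Section~\ref{sec:hard}, and give the matching algorithm for two stops in Section~\ref{sec:algo}. Statements marked with ``$\star$'' are proved in the appendix.

\section{Problem Definition}\label{sec:def}
We use the model of~\cite{LRS}. There are stops $1,\dots,h$ with distances $t_{i,j}\in\mathbb N$, as well as $k$ vehicles of capacity~$c$ and $n$ \emph{requests}. A request~$p$ consists of an origin, a different destination, and a \emph{time window} $[e_p,l_p]$. Its pick-up must not start before~$e_p$, and its drop-off must not start after~$l_p$.

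A \emph{tour} is a sequence of timestamped \emph{waypoints}, i.e., pick-ups and drop-offs. It may begin and end anywhere. Consecutive waypoints are separated by at least the \emph{service time}~$\ts$, plus the distance between their stops, plus the \emph{turn time}~$\tturn$ for each change of direction. Waiting is allowed. A vehicle holds at most $c$ passengers, moves them only towards their destinations, and turns only when empty. The \emph{service promise} bounds the time from the end of a pick-up to the start of the drop-off by $\alpha\ge1$ times the direct distance. The \emph{number of turns} of a tour is the number of its maximal segments in one direction, including empty return trips.

A \emph{solution} consists of at most $k$ tours that serve no request twice. The \lidarp\ asks for a solution that serves the most requests. \minturn\ asks for the least~$\tau$ such that some optimal solution has at most $\tau$ turns in every tour.

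\paragraph{Conventions.}
Times are nonnegative integers, $k,c\le n$, and the \emph{horizon} is $t:=\max_p l_p+1$. The $O^*$ notation hides factors polynomial in the input size. For \minturn, \NP-hardness refers to polynomial-time Turing reductions. A \emph{formula} is in conjunctive normal form with at most three literals per clause.

Our runtime lower bounds assume the \emph{Satisfiability Hypothesis} (SH) of Stearns and Hunt~\cite{SH}, which is not affected by the recent refutation of the Exponential Time Hypothesis, see~\cite{MIT}. By~\cite[Lemma~2.1]{MIT}, SH is equivalent to the following statement: for no $\eps>0$ can satisfiability of formulas with $m$ clauses be decided in time $2^{O(m^{1-\eps})}$.

\section{Related Work}\label{sec:related}
Reiter et al.~\cite{RSS} introduced the \lidarp\ and compared integer programs for it. Lauerbach et al.~\cite[Thm.~5]{LRS} proved strong \NP-hardness with time windows by a reduction from \textsc{3-Partition}, in which the number of stops is unbounded. Their \FPT-algorithm~\cite[Thm.~6]{LRS} solves the \lidarp\ and \minturn\ in time $O^*((h^2t^3ck)^{2tck})$.

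For few stops, the closest results come from machine scheduling, see Table~\ref{tab:known}. If $c=1$ and all requests start at stop~$1$, then a request is a job whose length is the duration of its round trip. With two stops, all jobs have equal length. Maximizing the number of jobs on time is then polynomial for a fixed number of machines~\cite{Bap,BBKT}. Heeger and Molter~\cite{HM} showed that it is \NP-hard if this number is part of the input.

With three stops, there are two job lengths. Elffers and de~Weerdt~\cite{EW} proved this case \NP-complete on one machine, so the \NP-hardness of the \lidarp\ on three stops follows from their work. Their reduction has quadratic size, and under SH it only excludes the runtime $O^*(2^{t^{1/2-\eps}})$.

\begin{table}[htb]
\centering
\caption{Known results for the \lidarp\ with time windows. The last three rows are translated from scheduling.}\label{tab:known}
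\setlength{\tabcolsep}{5pt}
\begin{tabular}{cccccc}
\toprule
\#Stops & \#Veh. & Cap. & Origins & Complexity & Ref.\\
\midrule
unbounded & $\ge1$ & $\ge1$ & any & strongly \NP-hard & \cite{LRS}\\
3 & 1 & 1 & stop 1 & strongly \NP-hard & \cite{EW}\\
2 & unbounded & 1 & stop 1 & \NP-hard & \cite{HM}\\
2 & fixed & 1 & stop 1 & polynomial & \cite{BBKT}\\
\bottomrule
\end{tabular}
\end{table}

Two-way traffic between two terminals also occurs in lock scheduling, where the total waiting time at a single lock can be minimized in polynomial time~\cite{Lock}. We know of no earlier hardness result for the \lidarp\ with two stops and a fixed number of vehicles.

We borrow several ideas. Nested pairs of an inner and an outer time window transmit information in~\cite{EW}. Our layouts are variants of known book embeddings of subdivided graphs~\cite{BK,EM}. The difference constraints in Section~\ref{sec:poly} follow D\"urr and Hurand~\cite{DH}, and the exchange argument in Section~\ref{sec:algo} extends that of Baptiste~\cite{Bap}. The connection between pushdown computations, book embeddings, and separators is classical~\cite{GKS}.

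\section{Our Contribution}\label{sec:contrib}
Our main result (Theorem~\ref{thm:hard}) is that the \lidarp\ and \minturn\ with time windows are strongly \NP-hard for $h=2$ and $k=c=t_{1,2}=1$, without service time, turn time, or service promise. It extends to all fixed $k$ and~$c$.

The reductions in~\cite{EW,LRS} ask whether \emph{all} jobs or requests can be served. On two stops without service times, this question is polynomial (Theorem~\ref{thm:all}). Our hardness thus stems from choosing whom to reject. By the last row of Table~\ref{tab:known}, it also needs requests in both directions.

Table~\ref{tab:new} shows how far the runtime of~\cite{LRS} can be improved. In both rows, the exponents of the two bounds agree up to a factor~$t^{o(1)}$. The lower bounds need no shortcuts, service time, turn time, or service promise. The upper bounds allow all of them.

\begin{table}[htb]
\centering
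\caption{Runtimes for the \lidarp\ and \minturn\ with time windows, up to polynomial factors. Here, $\eps>0$ is arbitrary.}\label{tab:new}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{cccll}
\toprule
\#Stops & \#Veh. & Cap. & Achievable & Impossible under SH\\
\midrule
2 & fixed & fixed & $2^{O(\sqrt t\log t)}$ (Thm.~\ref{thm:algo}) & $2^{t^{1/2-\eps}}$ (Thm.~\ref{thm:sh})\\
fixed, $\ge3$ & 1 & fixed & $2^{O(t\log t)}$ \cite{LRS} & $2^{t^{1-\eps}}$ (Thm.~\ref{thm:sh})\\
\bottomrule
\end{tabular}
\end{table}

The reason for the jump is that the requests with a common origin and destination behave like a stack. Two stops provide two stacks, whose interaction is planar. Three stops provide more stacks, and planarity is lost.

\section{A Polynomially Solvable Case}\label{sec:poly}
Let $h=2$ and $D:=t_{1,2}$. As only empty vehicles turn, a tour consists of \emph{crossings}. In each of them, the vehicle picks up at most $c$ passengers at one stop and drops all of them off at the other. A crossing is \emph{compact} if there is no waiting between its waypoints. We first restrict the timestamps.

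\begin{lemma}\label{lem:times}
For $h=2$, one can compute in polynomial time a set $\Theta$ of $O(n^4)$ times with the following property. By changing only its timestamps, every solution can be turned into one whose crossings are compact and whose timestamps lie in~$\Theta$.
\end{lemma}
\begin{proof}
In each crossing, fix the last pick-up. Delay the other pick-ups and advance the drop-offs as far as possible. This respects the time windows and increases no ride time. Then, in chronological order, move each crossing as a whole to its earliest possible time. It is stopped by some $e_p$ or by the preceding crossing of its vehicle. Hence, each timestamp has the form $e_p+i\ts+jD+j'\tturn$ with integers $|i|,|j|,|j'|\le4n$. \qed
\end{proof}

\begin{theorem}\label{thm:all}
For two stops and no service time, one can decide in polynomial time whether all requests can be served, even if $k$ and $c$ are part of the input.
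\end{theorem}
\begin{proof}
A compact crossing now keeps the service promise. If it departs at time~$s$, it can take the requests $p$ of its direction with $s\in[e_p,l_p-D]$. We may assume that these intervals are nonempty. Counting empty return trips, the departures of a vehicle alternate between the stops and are at least $\Delta:=D+\tturn$ apart. By Lemma~\ref{lem:times}, it suffices to allow departures in $\Theta':=\Theta\cup(\Theta+\Delta)$.

We try all numbers $k_1+k_2=k$ of vehicles that start at stops $1$ and~$2$. Let $X_i(s)$ be the number of departures from stop~$i$ up to time~$s$. This is a nondecreasing function that starts at~$0$ and jumps only in~$\Theta'$. A vehicle is available for every departure if and only if
\[X_i(s)\le k_i+X_{3-i}(s-\Delta)\qquad\text{for } i\in\{1,2\},\ s\in\Theta'.\]
Let $n_i(a,b)$ count the requests $p$ with origin~$i$ and $[e_p,l_p-D]\subseteq[a,b]$. By Hall's theorem, all requests get a seat if and only if
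\[X_i(b)-X_i(a-1)\ge\lceil n_i(a,b)/c\rceil\]
for both $i$ and all $a\le b$ of the form $a=e_p$ and $b=l_{p'}-D$. Together with monotonicity, these are polynomially many difference constraints with integer right-hand sides. The Bellman--Ford algorithm finds an integer solution if one exists. \qed
\end{proof}

\section{Hardness Results}\label{sec:hard}
We call an instance \emph{plain} if $t_{i,j}=|i-j|$, $\ts=\tturn=0$, $\alpha=\infty$, and every request connects two neighboring stops. All instances in this section are plain.

In \emph{step}~$s$, which lasts from time $s$ to time $s+1$, a vehicle either waits or makes a \emph{hop} to a neighboring stop. We call such a sequence of steps a \emph{walk}. A hop or request from stop~$i$ to stop~$j$ has \emph{type}~$ij$. We specify a request by its type and its \emph{range} $[e_p,l_p-1]$, the set of steps in which it can be carried.

A solution then amounts to $k$ walks and an assignment of requests to hops of their type within their range, with at most $c$ requests per hop. Call the walks \emph{optimal} if they admit an optimal solution. Then $\tau$ is the least number such that there are optimal walks with at most $\tau$ monotone segments each.

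\begin{lemma}\label{lem:scale}
Take a plain instance with capacity~$1$, replace each request by $c$ copies, and set the capacity to~$c$. This multiplies the optimum by~$c$ and leaves $\tau$ unchanged.
\end{lemma}
\begin{proof}
For fixed walks, the best assignment is a maximum flow from the requests to the hops. The modification multiplies all capacities of this network by~$c$, and thus also the flow value. Hence, the same walks are optimal. \qed
\end{proof}

We may therefore let $c=1$. We reduce from satisfiability via the following problem.

\begin{definition}
A \emph{port graph} is a multigraph whose edges are called \emph{wires}. The two ends of a wire are its \emph{ports}. Each vertex is of one of two kinds.
\begin{itemize}
\item A \emph{gate} has one, two, or three ports. The set of all its ports is \emph{forbidden}.
\item A \emph{fork} has a \emph{middle} port $y$ and two further ports $x,z$. The sets $\{x,y\}$ and $\{y,z\}$ are \emph{forbidden}.
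\end{itemize}
The graph is \emph{solvable} if there is a set of \emph{active} ports that includes at least one port of every wire and has no forbidden set as a subset.
\end{definition}

Subdividing a wire by a gate with two ports has no effect on the rest of the graph: the gate and the two new wires can be satisfied if and only if one of the two original ports is active. We use such subdivisions to arrange the graph along the time axis.

\begin{definition}
A \emph{layout} orders the vertices, orders the ports within each vertex, and assigns a type to each wire, such that the following holds.
\begin{enumerate}
\item Any two wires of the same type span nested or disjoint intervals of ports.
\item The middle port of each fork lies between its other two ports.
\item Each vertex is \emph{ordinary} or a \emph{relay}. At an ordinary vertex, all wires have type~$21$. A relay is a gate with two wires of different types, one leading to an earlier and one to a later vertex.
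\end{enumerate}
The earlier port of a wire is \emph{opening} and the later one is \emph{closing}.
\end{definition}

\begin{lemma}\label{lem:layout}
Given a formula $\Phi$ with $m$ clauses, one of them marked, we can construct in polynomial time a port graph and a layout with the following properties.
\begin{enumerate}
\item The graph is solvable if and only if $\Phi$ is satisfiable.
\item The first vertex is an ordinary gate. If the unmarked clauses are satisfiable, the graph is solvable once the forbidden set of this gate is ignored.
\item There are $O(m\log m)$ vertices, and the wires have types $21$, $12$, and~$23$.
\end{enumerate}
If the variable-clause incidence graph of $\Phi$ is planar, then $O(m)$ vertices and the types $21$ and $12$ suffice.
\end{lemma}
\begin{proof}
Replace each variable that has $q$ occurrences by copies $x_1,\dots,x_q$, one per occurrence, and add the clauses $\neg x_i\vee x_{i+1}$ with indices modulo~$q$. Numbering the occurrences in their cyclic order in a plane embedding preserves planarity. Every variable now occurs twice with one sign and once with the other.

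Create a gate for each clause, a fork for each variable, and a wire for each occurrence. The middle port of a fork belongs to the sign that occurs once. Given an assignment, activate each wire at its fork if its literal is true and at its gate otherwise. This violates only the forbidden sets of unsatisfied clauses. Conversely, suppose that the graph is solvable. The active ports of a fork all have the same sign, so we can make their literals true. Every gate has an inactive port. The other port of that wire is active, so the clause is satisfied. It remains to subdivide the wires and find a layout that starts with the marked gate.

\emph{Three types.} Place all gates first, beginning with the marked one, and all forks last. Their ports get type~$21$. Scanning the layout from left to right, we regard the open wires of each type as a stack. A relay moves the top wire of one stack onto another. We have to permute the $O(m)$ wires on stack~$21$ into the order in which the forks close them.

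We do so by binary radix sort. One pass distributes the wires onto the stacks $12$ and $23$ according to one bit of their target positions, and then moves these two stacks back one after the other. Each wire is moved twice, so the pass is stable. There are $O(\log m)$ passes with $O(m)$ relays each.

\emph{Two types.} We lay out the connected components one after the other, beginning with that of the marked gate. Take a plane embedding and a spanning tree of a component. Draw a simple closed curve tightly around the tree. It crosses each non-tree wire twice and passes through every corner between consecutive wires at a vertex. At each vertex, choose one corner and pull the curve into it until it touches the vertex. At a fork, choose the corner that is not adjacent to the middle port.

Subdivide the wires at the crossings, and order the vertices and ports along the curve, starting with the marked gate if it is present. Wires inside the curve get type~$21$, and wires outside get type~$12$. By planarity, wires of the same type are nested or disjoint. All original vertices are ordinary, and middle ports lie in the middle.

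Each crossing vertex has one wire of each type. If one leads forward and the other backward, it is a relay. If both lead forward, replace it by an ordinary gate followed by a relay. The first port of the gate takes the inside wire. Its second port is joined by a new wire of type~$21$ to the relay, which takes the outside wire. The new wire crosses no other wire of its type. The case that both wires lead backward is symmetric. \qed
\end{proof}

We now turn such a layout into an instance with one vehicle.

\paragraph{The reference walk.}
Starting at time~$0$, we divide time into consecutive \emph{blocks}, one per vertex in the order of the layout. A block alternates between \emph{runs} and \emph{gaps}, and it begins and ends with a run. Each run and each gap prescribes a sequence of hops from stop~$1$ back to stop~$1$. Together, these hops form the \emph{reference walk}.

A run has four steps and the four hops $12,21,12,21$. A gap with hops $g_1,\dots,g_\ell$ has $\ell+1$ steps, which leaves room for one wait. If the gap starts at time~$\sigma$, then $g_i$ is \emph{early} if it is made in step $\sigma+i-1$ and \emph{late} if it is made in step~$\sigma+i$. Note that if one hop of a gap is late, the following hops of that gap cannot be early.

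Each port is represented by a \emph{port hop} that has the type of its wire. An opening port hop is \emph{active} if it is late, and a closing port hop is \emph{active} if it is early.

The block of a \emph{relay} has a single gap, which consists of three laps. A lap is $12,21$ if the layout uses only the types $21$ and~$12$, in which case $h=2$. Otherwise, a lap is $12,23,32,21$ and $h=3$. The opening port hop lies in the first lap and the closing port hop in the third.

The block of an \emph{ordinary vertex} has one gap per port, in the order of the ports. Each gap has six hops with the following roles.
\begin{center}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{lcccccc}
\toprule
hop & $g_1$ & $g_2$ & $g_3$ & $g_4$ & $g_5$ & $g_6$\\
type & 12 & 21 & 12 & 21 & 12 & 21\\
\midrule
opening port & & port & test & & (test) & \\
closing port & & & test & & (test) & port\\
\bottomrule
\end{tabular}
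\end{center}
Each forbidden set has one \emph{test hop} in the gap of each of its ports. This is always~$g_3$, except that the later forbidden set of a fork uses $g_5$ in the middle gap. The \emph{span} of a forbidden set reaches from the early step of its first test hop to the late step of its last one. The two spans of a fork are disjoint.

\paragraph{The requests.}
We create five kinds of requests.
\begin{itemize}
\item Each hop of a run has a \emph{run request} of its type, whose range is the step of this hop. There is one exception: the range of the very first run request extends from step~$0$ to the end of the span of the first gate.
\item Each hop of a gap that is neither a port hop nor a test hop has a \emph{filler request} of its type, whose range consists of its early and its late step.
\item Each test hop has a \emph{test request} of type~$12$. Its range is the early step of the hop if the port of the gap is opening, and the late step otherwise.
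\item Each forbidden set $F$ of an ordinary vertex has $|F|-1$ \emph{spare requests} of type~$12$, whose range is the span of~$F$.
\item Each wire has two \emph{wire requests} of its type. Let $x$ be its opening and $y$ its closing port hop. The \emph{outer} request ranges from the early step of $x$ to the late step of~$y$. The \emph{inner} request ranges from the late step of $x$ to the early step of~$y$.
\end{itemize}
Requests of the first four kinds are \emph{local} to their block. Let $J_v$ be the number of non-port hops in the block of vertex~$v$. Let $J$ be the total number of hops of the reference walk and $T\ge J$ the total number of steps. The next lemma shows that deviating from the reference walk does not pay off.

\begin{lemma}\label{lem:block}
A walk serves at most $J_v$ local requests of the block of~$v$. If it serves exactly~$J_v$, then the following holds during this block.
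\begin{enumerate}
\item It makes exactly the hops of the reference walk, and each hop of a gap is early or late.
\item Every non-port hop carries a local request.
\item Every forbidden set of $v$ contains a port whose hop is not active.
\end{enumerate}
\end{lemma}
\begin{proof}
First, let $v$ be a relay. There are exactly $J_v$ local requests. Suppose that all are served. Their ranges force them to be served in the order of their hops. If two of these hops are consecutive in the reference walk, at most one step lies between them. It begins and ends at the same stop, so it is a wait.

If two of them are separated by a port hop, only the early and the late step of that port hop can lie between them. In these steps the vehicle has to reach a neighboring stop. It therefore makes exactly one hop, which is the port hop. This proves the first two statements. If the opening port hop is late, so is the closing one, which proves the third.

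Now let $v$ be ordinary with $q$ ports. The block has $J_v+2q$ steps. It has one local request per non-port hop and at most two spare requests, so at most $J_v+2$ in total. Consider a walk that serves at least $J_v$ of them. Call a step of the block \emph{wasted} if no local request is carried in it.

\emph{Observation 1:} In every run, some hop is made in its prescribed step and carries its run request. Indeed, each run has at least three requests whose range is a single step, and at most two local requests are rejected. We fix one such hop per run and call it the \emph{anchor}.

\emph{Observation 2:} The number of waits between consecutive anchors is odd. A hop preserves the parity of the sum of stop and time, whereas a wait changes it, and the reference walk waits once between the two anchors.

\emph{Observation 3:} At least two steps between consecutive anchors are wasted. If the vehicle waits at least three times, it wastes at least three steps. The same holds if it waits once and visits stop~$3$, as no local request uses that stop. In the remaining case, it waits once and otherwise alternates between stops $1$ and~$2$. It then makes the hops of the reference walk, and each hop of the gap is early or late. No local request of type~$21$ has the early or the late step of the port hop in its range. Hence, the wait and the port hop are both wasted.

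By Observation~3, at least $2q$ steps are wasted. The walk thus serves exactly $J_v$ local requests. Moreover, the last case of Observation~3 applies to every gap, and no further step is wasted. In particular, the vehicle alternates between stops $1$ and~$2$ without waiting before the first and after the last anchor. This proves the first two statements.

For the third, note that if $v$ is the first vertex, the hop in step~$0$ carries the exceptional run request, as no other local request is available there. Consequently, a test hop of a forbidden set $F$ carries its own test request or a spare request of~$F$. There are $|F|$ test hops and only $|F|-1$ spare requests, so some test hop carries its test request. If the port of its gap is opening, the test hop is early, and so is the preceding port hop~$g_2$. If the port is closing, the test hop is late, and so is the subsequent port hop~$g_6$. In both cases, the port hop is not active. \qed
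\end{proof}

\begin{lemma}\label{lem:single}
For $k=c=1$, the instance constructed from $\Phi$ has the following properties.
\begin{enumerate}
\item If $\Phi$ is satisfiable, the optimum is~$J$. In steps $0,\dots,T-1$, every optimal walk makes exactly the hops of the reference walk.
\item If $\Phi$ is unsatisfiable, the optimum is at most $J-1$.
\item If the unmarked clauses are satisfiable, $J-1$ requests can be served by making the hops of the reference walk except for the first one.
\end{enumerate}
\end{lemma}
\begin{proof}
There are as many wire requests as port hops. By Lemma~\ref{lem:block}, a walk thus serves at most $J$ requests. Suppose that it serves~$J$. Then the three statements of Lemma~\ref{lem:block} hold for all blocks, and all wire requests are served. They must be carried by port hops.

Assume that both port hops of some wire are inactive, so that both lie outside the range of its inner request. Let $z$ be the number of wires of the same type that are nested in this wire. The range of the inner request then contains exactly $2z$ port hops of this type. They would have to carry the inner request and the $2z$ requests of the nested wires, which is impossible. Hence, every wire has an active port hop. By Lemma~\ref{lem:block}, the port graph is solvable, and $\Phi$ is satisfiable.

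Conversely, take a set of active ports that solves the port graph. We follow the reference walk and wait in either the first or the last step of each gap, so that all its hops are late or all are early. In an ordinary block, we choose such that each port hop is active exactly if its port is. In a relay, we wait first if the opening port is active and last otherwise. Then every active port has an active hop.

For each wire, an active port hop carries the inner request, and the other port hop carries the outer one. Each forbidden set of an ordinary vertex has an inactive port. The corresponding test hop carries its test request, and the other test hops of the set carry the spare requests. All remaining hops carry their run or filler requests. This serves $J$ requests.

For the third statement, we do the same while ignoring the forbidden set of the first gate. One of its test hops may then lack a request. We omit the hop in step~$0$ and give its run request to that test hop. \qed
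\end{proof}

\begin{theorem}\label{thm:hard}
For all $k\ge1$ and $c\ge1$, the \lidarp\ and \minturn\ with time windows are strongly \NP-hard on two stops at distance~$1$, even without service time, turn time, and service promise.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:scale}, we may assume $c=1$. Lichtenstein~\cite{Lic} transforms a formula with $m$ clauses in polynomial time into an equisatisfiable formula~$\Phi$ that has $O(m^2)$ clauses and a planar incidence graph. We mark a clause of~$\Phi$ and apply our construction with two types. This yields an instance with two stops and $T=O(m^2)$. Let $J^*$ be its optimum for one vehicle.

For each step $s<T$, we add $k-1$ \emph{permanent requests} with range $\{s\}$. They have type~$12$ if $s$ is even and type~$21$ otherwise. We also add $T-J+1$ \emph{tail requests} with ranges $\{T\},\{T+1\},\dots$ and alternating types $12,21,\dots$. We claim that the optimum for $k$ vehicles is
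\begin{equation}\label{eq:opt}
(k-1)T+J^*+(T-J+1)=kT+1-(J-J^*).
\end{equation}
To attain this value, $k-1$ vehicles serve the permanent requests. The last vehicle serves $J^*$ original requests and then the tail. For this, it has to be at stop~$1$ at time~$T$, which costs nothing: only requests of type~$21$ are available in step $T-1$, so in this step the vehicle can wait if it is at stop~$1$ and hop otherwise.

For the upper bound, take any solution. Call a vehicle \emph{in phase} at time~$s$ if it is at stop~$1$ and $s$ is even, or at stop~$2$ and $s$ is odd. A hop preserves this property, and only vehicles in phase can carry permanent requests. Define the walk of a virtual vehicle by letting it be in phase exactly when all $k$ vehicles are.

Consider a step $s<T$ in which $k$ requests are carried. No vehicle waits, so the virtual vehicle hops as well. If it is in phase, all vehicles make the same hop as it does, and one of them carries a request that is not permanent. Otherwise, some vehicle is out of phase. That vehicle makes the same hop as the virtual one, and its request is not permanent. In both cases, we give this request to the virtual vehicle. Hence, there are at most $J^*$ such steps, which proves~\eqref{eq:opt}.

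By Lemma~\ref{lem:single}, the optimum is $kT+1$ if $\Phi$ is satisfiable and at most $kT$ otherwise. All numbers are polynomially bounded, so the \lidarp\ is strongly \NP-hard.

We turn to \minturn. If $\Phi$ is satisfiable, every optimal solution has a vehicle that serves more than $T$ requests, so $\tau>T$. Suppose instead that $\Phi$ is unsatisfiable but its unmarked clauses are satisfiable. The third statement of Lemma~\ref{lem:single} then yields an optimal solution in which each vehicle makes exactly $T$ hops, so $\tau\le T$.

For each~$i$, we apply this construction to the first $i$ clauses of~$\Phi$, with the $i$-th clause marked. If $\Phi$ is satisfiable, $\tau$ exceeds the respective value of~$T$ in all these instances. Otherwise, this fails for the shortest unsatisfiable prefix. Thus, $O(m^2)$ calls to \minturn\ decide whether $\Phi$ is satisfiable. \qed
\end{proof}

The sizes of the constructed instances give the runtime lower bounds.

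\begin{theorem}\label{thm:sh}
Assume SH and fix $\eps>0$ and $c\ge1$. Even on plain instances, neither the \lidarp\ nor \minturn\ with time windows can be solved
\begin{enumerate}
\item in time $O^*(2^{(n+t)^{1/2-\eps}})$ for $h=2$ and any fixed $k\ge1$, or
\item in time $O^*(2^{(n+t)^{1-\eps}})$ for any fixed $h\ge3$ and $k=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume $\eps<1/2$. For a formula with $m$ clauses, the proof of Theorem~\ref{thm:hard} produces polynomially many instances with $n+t=O(m^2)$. An algorithm as in the first case would decide satisfiability in time $2^{O(m^{1-2\eps})}$.

In the second case, we skip the planarization and use the layout with three types. Further stops remain unused, and Lemma~\ref{lem:scale} again lets us assume $c=1$. Then $n+t=O(m\log m)$. By Lemma~\ref{lem:single}, the optimum is $J$ if and only if the formula is satisfiable.

Let $\tau_0$ be the number of monotone segments of the reference walk. Its first hop is a segment on its own. By Lemma~\ref{lem:single}, $\tau=\tau_0$ if the formula is satisfiable, and $\tau<\tau_0$ if it is unsatisfiable but its unmarked clauses are satisfiable. We go through all prefixes as before. For either problem, the assumed algorithm would decide satisfiability in time $2^{O(m^{1-\eps/2})}$. \qed
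\end{proof}

\section{A Parameterized Algorithm}\label{sec:algo}
We now match the first bound of Theorem~\ref{thm:sh}. The idea is to verify solutions with two stacks and to simulate this verification using planar separators.

A \emph{two-stack machine} has a finite set of states, an initial state, and a set of nondeterministic transitions. A transition changes the state and may also push a specified symbol onto, or pop a specified symbol from, one of two stacks. A \emph{computation} starts in the initial state, and it starts and ends with empty stacks.

\begin{lemma}[$\star$]\label{lem:stacks}
Given a two-stack machine with $Q$ transitions and a number $M\ge2$, we can find in time $(QM)^{O(\sqrt M)}$ all states in which a computation of length at most $M$ ends, along with one such computation for each of them.
\end{lemma}

\begin{theorem}\label{thm:algo}
On two stops, the \lidarp\ and \minturn\ can be solved in time $O^*(n^{O(ck\sqrt N)})$, where $N=\min\{n,ckt\}$, for arbitrary distance, service time, turn time, and service promise. For fixed $k$ and~$c$, they can be solved in time $O^*(2^{O(\sqrt n\log n)})$ and in time $O^*(2^{O(\sqrt t\log t)})$.
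\end{theorem}
\begin{proof}
Each crossing takes at least one unit of time, so a solution serves at most $N$ requests. Number the requests by nondecreasing~$l_p$ and identify them with their numbers. We list the waypoints of a solution by nondecreasing timestamps, keeping the order within each tour. Fix a direction. Let the $x$-th pick-up of this direction belong to request~$p_x$, with pick-up time $a_x$ and drop-off time~$b_x$. Set $\beta:=2ck$. We call a pair $(w,y)$ an \emph{inversion} if
\[w<y-\beta,\qquad p_w\ge p_y,\qquad\text{and}\qquad e_{p_y}\le a_w.\]

\emph{Removing inversions.} Take a solution as in Lemma~\ref{lem:times} that has an inversion $(w,y)$. We first show $b_w\le b_y$. By compactness, $b_w-a_w\le D+(2c-1)\ts$. Suppose that a vehicle makes $g$ pick-ups of our direction during $[a_w,b_w]$. If they belong to one crossing, then $g\le c$. Otherwise, they span a time of at least $2D+(g-1)\ts$, so $g<2c$. Hence, at most $\beta$ pick-ups of our direction lie in $[a_w,b_w]$. This gives $b_w<a_y\le b_y$.

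We can now exchange the requests $p_w$ and $p_y$ while keeping all timestamps, since
\[e_{p_y}\le a_w,\qquad e_{p_w}\le a_w\le a_y,\qquad\text{and}\qquad b_w\le b_y\le l_{p_y}\le l_{p_w}.\]
Both requests have the same maximum ride time. The exchange decreases the sequence $(p_1,p_2,\dots)$ lexicographically, so finitely many exchanges remove all inversions in both directions. The numbers of served requests and of turns do not change.

\emph{The machine.} We build a two-stack machine that guesses a list of at most $2N$ waypoints with nondecreasing timestamps in~$\Theta$. Its state counts the pick-ups of each direction. For each vehicle, it stores the last waypoint, the number of turns, and the passengers on board with their pick-up times. This suffices to check all conditions on a solution, except that no request is served twice.

To check this last condition, the machine uses one stack per direction, together with a buffer that is part of the state. The $x$-th pick-up enters the buffer as the entry $(x,p_x,a_x)$. The machine rejects if the buffer ever contains the same request twice. Entry $z$ is \emph{filed} as soon as entry $z+\beta$ has entered the buffer. After the last waypoint, the remaining entries are filed in order. To file~$z$, the machine repeats the following while the stack is nonempty.
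\begin{enumerate}
\item Inspect the top entry~$w$. Reject if $(w,y)$ is an inversion for some entry $y$ in the buffer, including $y=z$.
\item If $p_w<p_z$, remove $w$ from the stack. Otherwise, leave the loop.
\end{enumerate}
It then moves $z$ from the buffer onto the stack. Once all entries are filed, it empties both stacks and accepts, keeping its counters in the state.

\emph{Correctness.} Every solution with timestamps in $\Theta$ and without inversions is accepted. Conversely, suppose that a guessed list passes the other checks but has $p_x=p_y=p$ for some $x<y$. If $y\le x+\beta$, both entries meet in the buffer, and the machine rejects.

Otherwise, let $w$ be the largest index below $y-\beta$ with $p_w\ge p$. Then $w\ge x$, so $e_p\le a_x\le a_w$ and $(w,y)$ is an inversion. Let $z$ be the smallest index above $w$ with $p_z\ge p$. Then $y-\beta\le z\le y$, so $y$ is in the buffer when $z$ is filed. All entries strictly between $w$ and $z$ have requests smaller than~$p$. Thus, none of them removes~$w$, and those still on the stack are removed when $z$ is filed. The machine therefore inspects $w$ while $y$ is in the buffer, and rejects.

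Hence, every accepted list is a solution. Among the accepting states in which a computation ends, we maximize the number of served requests and then minimize the largest number of turns. This solves both problems.

\emph{Runtime.} A state consists of $O(ck)$ items, each with $n^{O(1)}$ possible values. The machine thus has $n^{O(ck)}$ transitions. Filing an entry takes a constant number of stack operations plus one per removed entry, and each entry is removed only once. Computations therefore have length $O(N)$, and Lemma~\ref{lem:stacks} yields the runtime $O^*(n^{O(ck\sqrt N)})$.

For the bound in~$t$, we first shrink the input as in~\cite{LRS}. There are at most $2t^2$ distinct requests, and it suffices to keep $ckt$ copies of each. Afterwards, $n\le2ckt^3$. \qed
\end{proof}

\section{Conclusion}
With time windows, the \lidarp\ and \minturn\ are strongly \NP-hard on the shortest possible line, for every fixed number of vehicles and every fixed capacity. For such fixed fleets and assuming SH, the best exponent of the runtime on two stops is $t^{1/2}$, up to a factor~$t^{o(1)}$. For one vehicle on three stops it is~$t$, so the dependence of the \FPT-algorithm of~\cite{LRS} on the horizon is essentially optimal.

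Our reductions rely on time windows. They do not address whether \minturn\ without time windows is fixed-parameter tractable in $c$ and~$h$. It would also be interesting to know whether Theorem~\ref{thm:all} extends to positive service times, and whether the capacity can be removed from the exponent in Theorem~\ref{thm:algo}.

\appendix
\section*{Appendix}
\subsection*{Deferred Proof for the \emph{Parameterized Algorithm}}

\begin{proof}[of Lemma~\ref{lem:stacks}]
We treat each target state and each length $L\in\{1,\dots,M\}$ separately. A \emph{record} for position $i\in\{1,\dots,L\}$ consists of
\begin{itemize}
\item a transition,
\item heights in $\{0,\dots,M\}$ for both stacks before and after it, consistent with the transition, and
\item for a push, a partner position after~$i$, and for a pop, a partner position before~$i$.
\end{itemize}
Records for position~$1$ must start in the initial state with heights~$0$. Records for position~$L$ must end in the target state with heights~$0$.

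A record for position~$i$ has up to three \emph{labels}. If $i>1$, one label consists of the pair $(i-1,i)$ and the state and heights before the transition. If $i<L$, one consists of $(i,i+1)$ and the state and heights after it. A push or pop has a third label. It names the position of the push, the position of the pop, the stack, the symbol, and the height at which the symbol lies. Each label names two positions and occurs only in records for these positions. There are $(QM)^{O(1)}$ records and labels.

A computation yields one record per position such that every occurring label occurs twice. Conversely, consider any such choice of records. States and heights agree between consecutive positions. For a fixed stack and height, the pushes and pops at this height therefore alternate, beginning with a push. The labels match them bijectively, with each push preceding its pop. By induction from the left, each pop is matched to the latest preceding push at its height. Hence, every pop finds its symbol on top of the stack, and the records form a computation.

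We search for the records by exploring pairs $(S,\Lambda)$ of a set $S$ of positions and a set $\Lambda$ of labels, starting from $(\emptyset,\emptyset)$. A move chooses a record for some position $i\notin S$, adds $i$ to~$S$, and replaces $\Lambda$ by its symmetric difference with the labels of the record. We only keep pairs with $|\Lambda|\le\omega:=47\sqrt M$. Whenever exactly one of two consecutive positions lies in~$S$, a label naming them lies in~$\Lambda$. Thus, $S$ consists of at most $\omega+1$ intervals, and the search visits $(QM)^{O(\sqrt M)}$ pairs. If it reaches $(\{1,\dots,L\},\emptyset)$, the chosen records form a computation.

It remains to show that the search succeeds whenever a computation exists. Consider the multigraph on the positions that has one edge per label of this computation. Its maximum degree is at most~$3$. It is planar: draw the positions on a line, the edges of one stack above it, and those of the other stack below it.

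By the theorem of Lipton and Tarjan~\cite{LT}, the vertices of a planar graph with $L$ vertices can be partitioned into sets $A,B,C$ such that $|A|,|B|\le2L/3$, $|C|\le\sqrt{8L}$, and no edge joins $A$ and~$B$. We list $C$ first, then $A$, and then~$B$, ordering $A$ and $B$ recursively. Any prefix of this order splits at most one of $A$ and~$B$. By induction, the number of edges leaving the prefix is at most
\[3\sqrt{8L}+47\sqrt{2L/3}\le47\sqrt L\le\omega.\]
If the records are added in this order, $\Lambda$ always consists of exactly these edges. Hence, the search reaches $(\{1,\dots,L\},\emptyset)$. \qed
\end{proof}

\end{document}
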